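# Uniform Comb Sampling under Information Leakage: Threshold and Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu et al. proposed two ways to implement a coverage vector so that leaked observations reveal little: max-entropy sampling (MaxEntro) and the much simpler Uniform Comb Sampling (UniCS). With one leaking target, their experiments could hardly tell the two apart. We ask how many leaks it takes to separate them. Consider zero-sum games with $n$ targets, $k$ unconstrained resources and payoffs in $[0,1]$, in which $\ell$ uniformly random targets leak. For every coverage vector, the two samplers earn the same utility up to $o(1)$ when $\ell=o(n/\sqrt k)$. For all large $k$ and all $n\ge 2k$, there are games in which $\Theta(n/\sqrt k)$ leaks make UniCS worse by a constant. The main step is a tight entropy bound: UniCS is always within $O(\sqrt k)$ of the maximum entropy, however many targets there are. For one uniformly random leak, the worst-case loss of UniCS against the best implementation of the optimal no-leakage coverage is $\Theta(\sqrt k/n)$ in the same range of $n$ and $k$, while that of MaxEntro is $O(1/n)$.

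## 1 Introduction

A security game is usually solved in two steps. The defender computes the probability of covering each target, and then samples an allocation with these marginals. Xu et al. [1] showed that the second step matters once the attacker sees part of the allocation. They proposed MaxEntro, which solves a convex program, and UniCS, which shuffles the targets and applies Comb Sampling. The two utility curves overlap in all their experiments, and they left open whether either sampler has a guarantee. Later work [2] extends entropy maximization to spatio-temporal games with several leaking targets, and evaluates its utility experimentally.

Both samplers are also known in survey statistics. MaxEntro is rejective sampling, analyzed by Hájek [3]. UniCS is the randomized systematic design of Goodman and Kish [4]. Its pairwise marginals have been studied for small sampling fractions [5], for large samples under additional assumptions [6], and through exact and approximate formulas [7]. It is commonly treated as a high-entropy design [8]. However, pairwise formulas do not control an attacker who sees many targets, and we know of no published bound on its entropy gap that holds for all marginals. Such generality is needed here, because the payoffs determine the marginals and may put them arbitrarily close to $0$ or $1$.

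This paper asks: *how much must leak before shuffling stops being a substitute for maximizing entropy?* For uniformly random leaks, the worst-case answer is a $1/\sqrt k$ fraction of the targets, up to constants, when $k$ is large and $n\ge2k$ (Theorem 1). The tolerable fraction therefore shrinks as the defender gains resources. We first convert entropy into utility, and prove that UniCS loses only $O(\sqrt k)$ entropy (Theorem 2). We then construct games showing that this entropy bound and the threshold are both tight. Finally, we give additive guarantees for both samplers in the probabilistic one-leak model of [1] (Theorem 3).

## 2 Model of Multi-Target Leakage

The defender protects any $k$ of $n$ targets. An attack on $i$ gives her $r_i$ if $i$ is protected and $c_i$ otherwise, where $0\le c_i\le r_i\le1$. The game is zero-sum. Write $u_i(y)=c_i+(r_i-c_i)y$.

A *marginal vector* is an $x\in[0,1]^n$ with $\sum_i x_i=k$. It is *optimal* if it maximizes $\min_i u_i(x_i)$, and $U^*$ denotes this maximum. Given $x$, we consider three distributions of the allocation $s\in\{0,1\}^n$.

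- $\mathsf{ME}$ (MaxEntro) has maximum entropy among distributions on $k$-subsets with marginals $x$.
- $\mathsf{UC}$ (UniCS) lays intervals of lengths $x_i$ end to end in uniformly random order, starting at a uniform point of $[0,1)$. It protects the targets whose intervals contain an integer.
- $Q$ protects each $i$ independently with probability $x_i$. It ignores the budget and serves only as a benchmark.

If the attacker sees the statuses $s_L$ of a set $L$, the defender's utility and the attacker's *advantage* are

$$V_L(\mu)=\mathbb E\min_j u_j\big(\mathbb E[s_j\mid s_L]\big),\qquad \mathrm{Adv}_L(\mu)=\mathbb E\max_{j\notin L}\big|\mathbb E[s_j\mid s_L]-x_j\big|.$$

Let $V_\ell$ and $\mathrm{Adv}_\ell$ be their averages over all sets of size $\ell$. By Jensen's inequality, $V_\ell$ is nonincreasing in $\ell$. With $F_L(s)=\min\{\min_{j\in L}u_j(s_j),\min_{j\notin L}u_j(x_j)\}$, we have

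$$V_L(Q)=\mathbb E_QF_L,\qquad |V_L(\mu)-\mathbb E_\mu F_L|\le \mathrm{Adv}_L(\mu).\tag{1}$$

Does shuffling remove all strong correlations when $k$ is large? Take two targets $a,b$ with marginal $1/4$ and $2k-1$ targets with marginal $1/2$. In every order, the intervals of $a$ and $b$ are offset by $1/4$ or $3/4$ modulo $1$, so they are never protected together. Observing $a$ gives advantage at least $1/8$ for every $k$. Arithmetic structure in $x$ can thus survive the shuffle. Our main result determines when random leaks can expose it.

**Theorem 1 (Leakage Threshold).** *There are absolute constants $C,\delta,k_0>0$ such that the following hold.*

*(a) For every game, marginal vector and $1\le\ell\le n$,*
$$|V_\ell(\mathsf{ME})-V_\ell(\mathsf{UC})|\le C\big(\ell\sqrt k/n\big)^{1/2}.$$

*(b) For all $k\ge k_0$ and $n\ge2k$, there is a game whose unique optimal marginal vector satisfies*
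$$V_\ell(\mathsf{ME})-V_\ell(\mathsf{UC})\ge\delta\min\{1,\ \ell\sqrt k/n\}\qquad\text{for all }1\le\ell\le\delta n.$$
*For $\ell\le\delta n/\sqrt k$, this also holds in a game with $r_i-c_i=1/2$ for all $i$.*

Throughout, $\lesssim$ and $O(\cdot)$ hide absolute constants, logarithms are natural, and $\iota=\sqrt{-1}$. We will repeatedly use

$$|1-t+te^{\iota\beta}|\le e^{-t(1-t)\beta^2/5}\qquad(0\le t\le1,\ |\beta|\le\pi),\tag{2}$$

which follows from $|1-t+te^{\iota\beta}|^2=1-4t(1-t)\sin^2(\beta/2)$ and $|\sin(\beta/2)|\ge|\beta|/\pi$.

## 3 Bounding the Loss from Leakage

For $\mu$ with marginals $x$, define the *total correlation*
$$\mathrm{TC}(\mu)=\mathrm{KL}(\mu\|Q)=\sum_i h(x_i)-H(\mu),$$
where $H$ is entropy and $h$ is binary entropy.

### 3.1 From Entropy to Utility

Our first lemma justifies entropy as a design goal. It uses Han's subset-averaging argument [9], in the manner of correlation rounding [10].

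**Lemma 1.** *If $\mu$ has marginals $x$, then $|V_\ell(\mu)-V_\ell(Q)|\le3\sqrt{\ell\,\mathrm{TC}(\mu)/n}$.*

*Proof.* Let $T_a$ be the average total correlation of $s_K$ over sets $K$ of size $a$. Since conditioning reduces entropy, $T_a$ is convex in $a$. Also $T_0=0$ and $T_n=\mathrm{TC}(\mu)$, so $T_\ell\le\ell T_n/n$. By Pinsker's and Jensen's inequalities, the average of $|\mathbb E_\mu F_L-\mathbb E_QF_L|$ is at most $\sqrt{\ell T_n/(2n)}$.

Let $K$ be a uniform subset of $[n]\setminus L$ of size $b=\lceil(n-\ell)/2\rceil\le n/2$. By convexity, the average mutual information between $s_L$ and $s_K$ is
$$T_{b+\ell}-T_b-T_\ell\le\frac{\ell\,(T_n-T_b)}{n-b}\le\frac{2\ell T_n}{n}.$$
Pinsker's inequality bounds the average of $\max_{j\in K}|\mathbb E[s_j\mid s_L]-x_j|$ by $\sqrt{\ell T_n/n}$. Two sets, each distributed as $K$, can be chosen to cover $[n]\setminus L$. Hence $\mathrm{Adv}_\ell\le2\sqrt{\ell T_n/n}$, and (1) finishes the proof. ∎

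### 3.2 The Entropy of Uniform Comb Sampling

**Theorem 2 (Entropy Gap).** *For every marginal vector,*
$$H(\mathsf{ME})-H(\mathsf{UC})\le\mathrm{TC}(\mathsf{UC})\lesssim\sqrt k.$$
*For all $k\ge k_0$ and $n\ge2k$, some marginal vector has $H(\mathsf{ME})-H(\mathsf{UC})\gtrsim\sqrt k$.*

Since $\mathrm{TC}(\mathsf{ME})\le\mathrm{TC}(\mathsf{UC})$, the upper bound and Lemma 1 imply Theorem 1(a). The lower bound is proved in Section 4.

### Proof of the Upper Bound in Theorem 2

Targets with $x_i\in\{0,1\}$ have a fixed status and do not affect the others. Deleting them does not increase $k$, so assume $0<x_i<1$ for all $i$. Put $d_i=x_i(1-x_i)$.

We run UniCS in continuous time. Draw independent uniform arrival times $\tau_i\in[0,1]$ and a uniform $\theta\in\mathbb R/\mathbb Z$. The position at time $t$ is
$$\theta_t=\theta+\sum_{l:\,\tau_l<t}x_l\pmod 1.$$
Then $s_i=f_i(\theta_{\tau_i})$, where $f_i$ is the indicator of the arc $[-x_i,0)$. Given all arrival times, each position is uniform. Let $g_i=f_i-x_i$ and
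$$\Gamma_i(t)=\mathbb E\Big[g_i(\theta)\,g_i\Big(\theta+\sum_{l\ne i:\,\tau_l<t}x_l\Big)\Big].$$

We bound $H(s)$ from below by using $s$ to predict the arrival times. The approach is related to Radhakrishnan's entropy proof of Bregman's theorem [11]. The parameter $\kappa_i$ controls how much the prediction relies on $s_i$.

**Lemma 2.** *For any $\kappa_1,\dots,\kappa_n>0$, let $\lambda_i(T)=\min\{1,\kappa_iT\}$ and $\omega_i(t)=\int_t^1\lambda_i(T)\,dT/T$. Then*
$$\mathrm{TC}(\mathsf{UC})\le4\sum_i d_i\ln(1+1/\kappa_i)+\sum_i\frac1{d_i}\int_0^1\omega_i(t)\Gamma_i(t)\,dt.\tag{3}$$

*Proof.* Fix $z\in\{0,1\}^n$, and let $Q_i$ be the Bernoulli law with mean $x_i$. Writing $T=1-t$, define
$$w_i^z(t)=1+\lambda_i(T)\frac{(z_i-x_i)g_i(\theta_t)}{d_i}=1-\lambda_i(T)+\lambda_i(T)\frac{\mathbf 1\{z_i=f_i(\theta_t)\}}{Q_i(z_i)}\ge0.$$
In the true process, each remaining target arrives at rate $1/(1-t)$. If target $i$ instead arrives at rate $w_i^z(t)/(1-t)$, the density of $(\theta,\tau)$ is
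$$\Lambda^z=\prod_i w_i^z(\tau_i)\exp\Big(-\int_0^{\tau_i}\frac{w_i^z(t)-1}{1-t}\,dt\Big).$$
Thus $\mathbb E\Lambda^z\le1$ for each $z$. Consequently $\mathbb E[\Lambda^s\,\mathsf{UC}(s)]\le\sum_z\mathsf{UC}(z)\,\mathbb E\Lambda^z\le1$, and Jensen's inequality gives
$$H(\mathsf{UC})\ge\mathbb E\ln\Lambda^s.$$

Put $q=Q_i(s_i)$, and let $\lambda$ be the value of $\lambda_i$ at $1-\tau_i$. By the weighted AM–GM inequality,
$$w_i^s(\tau_i)=\frac{q+(1-q)\lambda}{q}\ge\frac{\lambda^{1-q}}q.$$
The status $s_i$ is independent of $\tau_i$, and $\mathbb E(1-q)=2d_i$. Hence
$$\mathbb E\ln w_i^s(\tau_i)\ge h(x_i)-2d_i\int_0^1\ln\frac1{\lambda_i(T)}\,dT.$$
The integral equals $1/\kappa_i$ if $\kappa_i\ge1$, and $1+\ln(1/\kappa_i)$ otherwise. Both are at most $2\ln(1+1/\kappa_i)$.

Finally, given $\tau_i=t+v$ with $v>0$, the mean of $(s_i-x_i)g_i(\theta_t)$ is $\Gamma_i(v)$. Therefore
$$\mathbb E\int_0^{\tau_i}\frac{w_i^s(t)-1}{1-t}\,dt=\frac1{d_i}\int_0^1\frac{\lambda_i(T)}T\int_0^T\Gamma_i(v)\,dv\,dT=\frac1{d_i}\int_0^1\omega_i\Gamma_i.$$
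Summing over $i$ proves (3). ∎

We estimate the second sum in (3) by Fourier expansion. The position loses memory in two ways, by spreading and by rotating. The next lemma, proved in Appendix A, measures these by $D$ and $\Psi$.

**Lemma 3.** *For finitely many $\beta_l\in[-\pi,\pi]$, let $\Phi(t)=\prod_l(1-t+te^{\iota\beta_l})$, $D=\sum_l\beta_l^2$ and $\Psi=\sum_l\beta_l$. Then*
$$\int_0^1|\Phi|\lesssim\frac1{1+D},\qquad\Big|\int_0^1\Phi\Big|\lesssim\frac1{1+D+|\Psi|}.$$
*If $\Psi\ne0$ and $\omega(t)=\int_t^1\min\{1/T,\kappa\}\,dT$, then*
$$\Big|\mathrm{Re}\int_0^1\omega\Phi\Big|\lesssim\frac{\omega(0)(1+D)+\kappa}{\Psi^2}.$$

For $m\ge1$, let $\beta_{lm}\in(-\pi,\pi]$ be congruent to $2\pi mx_l$ modulo $2\pi$. Define
$$A_m=\sum_l|\beta_{lm}|,\quad D_m=\sum_l\beta_{lm}^2,\quad\Psi_m=\sum_l\beta_{lm},\quad B_m=1+\sum_l\min\{1,4m^2x_l^2\}.$$
These satisfy
$$D_m\lesssim B_m,\qquad A_m\le\Psi_m+2\sqrt{B_mD_m},\qquad\sum_m\frac{B_m}{m^2}\lesssim k.\tag{4}$$
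The first bound is immediate. For the second, $\beta_{lm}<0$ requires $x_l>1/(2m)$, so at most $B_m$ terms are negative, and Cauchy–Schwarz applies to them. The third follows from $\sum_m\min\{m^{-2},4x_l^2\}\lesssim x_l$.

The $m$-th Fourier coefficient of $g_i$ has modulus $|\sin\pi mx_i|/(\pi m)$. So the second sum in (3) equals $\sum_{m\ge1}\sum_i\gamma_{im}J_{im}$, where
$$\gamma_{im}=\frac{2\sin^2\pi mx_i}{\pi^2m^2d_i}\le\frac{\beta_{im}^2}{m^2d_i},\qquad J_{im}=\mathrm{Re}\int_0^1\omega_i(t)\prod_{l\ne i}(1-t+te^{\iota\beta_{lm}})\,dt.$$
We claim that
$$|J_{im}|\lesssim\frac{\omega_i(0)}{1+D_m},\tag{5}$$
$$|J_{im}|\lesssim\frac{\omega_i(0)B_m+\kappa_i}{A_m^2}\qquad\text{if }A_m>0.\tag{6}$$
Omitting one factor changes $D_m$ and $\Psi_m$ by $O(1)$, so Lemma 3 gives (5). If $A_m\le4\sqrt{B_mD_m}+2\pi$, then $A_m^2\lesssim B_m(1+D_m)$, and (5) implies (6). Otherwise (4) gives $\Psi_m-\beta_{im}\ge A_m/2$, and (6) follows from the last part of Lemma 3.

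**Choice of parameters.** Label the targets so that $x_1\le\dots\le x_n$, and put $M_i=x_1+\dots+x_i$. Choose
$$\kappa_i=\begin{cases}M_i^2/k,&x_i\le1/2,\\ kd_i^2,&x_i>1/2.\end{cases}$$
Since $\lambda_i(T)\le\sqrt{\kappa_iT}$, we have $\omega_i(0)\le2\sqrt{\kappa_i}$.

**The first sum in (3).** The function $\ln(1+k/y^2)$ is decreasing, so targets with $x_i\le1/2$ contribute at most
$$4\int_0^\infty\ln(1+k/y^2)\,dy=4\pi\sqrt k.$$
There are fewer than $2k$ other targets. Each contributes at most $4/\sqrt k$, because $\ln(1+y^2)\le y$ for $y\ge0$.

**The second sum in (3).** We divide the pairs $(i,m)$ into three cases.

*Case 1: $x_i>1/2$.* Here $\omega_i(0)/d_i\le2\sqrt k$. By (5), these pairs contribute
$$\lesssim\sum_m\frac{\sqrt k\,D_m}{m^2(1+D_m)}\lesssim\sqrt k.$$

*Case 2: $x_i\le1/2$ and $M_i\le A_m/m$.* For fixed $m$, the marginals of these targets sum to at most $A_m/m$. Each of them satisfies
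$$\gamma_{im}\le4x_i,\qquad\omega_i(0)\le\frac{2A_m}{m\sqrt k},\qquad\kappa_i\le M_i\le\frac{A_m}m.$$
By (6) and (4), these pairs contribute
$$\lesssim\sum_m\frac{B_m/\sqrt k+1}{m^2}\lesssim\sqrt k.$$

*Case 3: $x_i\le1/2$ and $M_i>A_m/m$.* For $b\ge0$, let class $b$ consist of the targets with $x_i\le1/2$ and $2^{-b-1}k<M_i\le2^{-b}k$. Let $a$ be the first index of a nonempty class. If $m\le1/(2x_a)$, then $\beta_{lm}=2\pi mx_l$ for all $l\le a$. This gives $A_m\ge2\pi mM_a>mM_i$ throughout the class.

Case 3 therefore requires $m>1/(2x_a)$. Using (5) and $d_i\ge x_a/2$, class $b$ contributes
$$\lesssim\sum_{m>1/(2x_a)}\frac{2^{-b}\sqrt k}{m^2x_a}\cdot\frac{D_m}{1+D_m}\lesssim2^{-b}\sqrt k.$$
Summing over $b$ completes the proof. ∎

## 4 Matching Lower Bounds

### 4.1 Max-Entropy Sampling

We first show that the advantage against MaxEntro vanishes whenever $\ell=o(n)$. The covariance estimate in the proof is a non-asymptotic form of Hájek's approximation [3], included for completeness.

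**Lemma 4.** *For every marginal vector, $\mathsf{ME}$ satisfies*
$$\sum_i\max_{j\ne i}|\mathrm{Cov}(s_i,s_j)|\lesssim1,\qquad\mathrm{Adv}_\ell\lesssim\ell/n,\qquad\mathrm{TC}\le\tfrac12\ln k+O(1).$$

*Proof.* Delete the targets with fixed status. Then $\mathsf{ME}$ gives each $k$-set probability proportional to a product of positive target weights [1]. Equivalently, it is the law of independent Bernoulli$(q_i)$ variables conditioned on having sum $k$. Rescale the weights so that $\sum_iq_i=k$.

Let $v_i=q_i(1-q_i)$ and $v=\sum_iv_i$, and let $Z$ be the probability of the conditioning event. If a sum of independent Bernoulli variables has an integer mean, that mean is a mode [12]. Chebyshev's inequality therefore gives $Z\gtrsim(1+v)^{-1/2}$. Since cross-entropy is at least entropy, $H(\mathsf{ME})\ge\sum_ih(x_i)+\ln Z$. With $v\le k$, this proves the third bound.

Fix $i\ne j$. Let $P_a$ and $\phi$ be the mass function and characteristic function of the unconditioned sum over the other targets. Expanding the joint law of $(s_i,s_j)$ gives
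$$\mathrm{Cov}(s_i,s_j)=-v_iv_j\,(P_{k-1}^2-P_kP_{k-2})/Z^2.$$
By Fourier inversion and symmetrization,
$$P_{k-1}^2-P_kP_{k-2}=\frac1{4\pi^2}\iint_{[-\pi,\pi]^2}\phi(\alpha)\phi(\beta)e^{-\iota(k-1)(\alpha+\beta)}\big(1-\cos(\alpha-\beta)\big)\,d\alpha\,d\beta.$$
By (2), $|\phi(\alpha)|\lesssim e^{-v\alpha^2/5}$, so this is $O((1+v)^{-2})$. Thus $|\mathrm{Cov}(s_i,s_j)|\lesssim v_iv_j/(1+v)$, which proves the first bound.

For any distribution, a direct calculation gives
$$\mathrm{Adv}_{\{i\}}=2\max_{j\ne i}|\mathrm{Cov}(s_i,s_j)|.\tag{7}$$
Now reveal the leaked targets one at a time. After $a$ revelations, the remaining law is again of product-weight form, so the first bound applies to it. By (7), the next revelation changes the unrevealed posterior marginals by $O(1/(n-a))$ in expected maximum norm. The triangle inequality proves the second bound for $\ell\le n/2$. For larger $\ell$ it is trivial. ∎

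### 4.2 Proof of Theorem 1(b) and the Lower Bound in Theorem 2

**The game.** Let $N=k-1$ and $\varepsilon=1/(20\sqrt N)$. The targets are:

- $a$ and $b$, with $x_a=1/3$ and $x_b=2/3$;
- $N$ *light decoys* with marginal $\varepsilon$, and $N$ *heavy decoys* with marginal $1-\varepsilon$;
- $n-2k$ targets with marginal $0$.

Set $u_j(y)=\frac12+\sigma_j(y-x_j)$, where $\sigma_b=1/2$ and all other $\sigma_j$ equal a parameter $\sigma\in(0,1/2]$. Any other marginal vector is below $x$ in some coordinate, so $x$ is the unique optimum. Define
$$\mathrm{loss}(\mu)=\tfrac12-V_\ell(\mu)=\mathbb E\max_j\sigma_j\big(x_j-\mathbb E[s_j\mid s_L]\big).$$

A *surprise* is a protected light decoy or an unprotected heavy decoy. Let $Y^+$ and $Y^-$ count the two kinds, and let $X^+$ and $X^-$ count those that leak. Put $Y=Y^++Y^-$, $X=X^++X^-$, $\rho=\ell/n$ and
$$\xi=\mathbb EX=2N\rho\varepsilon=\rho\sqrt N/10.$$
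Let $\eta$ be the probability that $L$ contains a light decoy. By (1) and Lemma 4, both $\mu=\mathsf{ME}$ and $\mu=Q$ satisfy
$$\mathrm{loss}(\mu)\le\sigma\min\{1,\ \varepsilon\eta+\xi/2\}+O(\rho).\tag{8}$$
The error term also covers the event that $a$ or $b$ leaks.

**Under UniCS, a surprise is informative about $b$.** Since the marginals sum to an integer, we may read the order cyclically, starting just after $b$. The position $\varphi\in\mathbb R/\mathbb Z$ at that point is uniform and independent of the order. Target $b$ is protected exactly when $\varphi\in[0,2/3)$.

Give light decoys sign $+1$ and heavy decoys sign $-1$. Their partial sums $S_0,\dots,S_{2N}$ form a uniform bridge from $0$ to $0$. Modulo $1$, each decoy moves the position by $\varepsilon$ times its sign. Let $I_t$ be the interval with endpoints $-\varepsilon S_{t-1}$ and $-\varepsilon S_t$. Up to null sets, the $t$-th decoy is a surprise exactly when

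- $\varphi\in I_t$, if it comes before $a$;
- $\varphi\in\frac23+I_t$, if it comes after $a$.

Let $G$ be the event $\max_t|S_t|<1/(6\varepsilon)$. For positive integers $j$, the reflection principle gives
$$\Pr(\max_tS_t\ge j)=\binom{2N}{N+j}\Big/\binom{2N}N\le e^{-j^2/(2N)}.$$
Hence $\Pr(G^c)\le2e^{-400/72}<0.01$.

On $G$, a surprise at step $t$ determines $s_b$ given the order. Before $a$, we have $s_b=1$ exactly when $I_t$ lies to the right of $0$. After $a$, we have $s_b=1$ exactly when $I_t$ lies to the left. Exchanging light and heavy decoys preserves $G$ and the law of the order, and reflects every $I_t$. Therefore $\mathbb E[s_bY;G]=\frac12\mathbb E[Y;G]$. Since $Y$ has mean $2N\varepsilon$ given any order,
$$\mathbb E[(\tfrac23-s_b)Y]\ge2N\varepsilon\big(\tfrac16\Pr(G)-\tfrac13\Pr(G^c)\big)\ge0.16\cdot2N\varepsilon.$$
The budget forces $|Y^+-Y^-|=|1-s_a-s_b|\le1$. It follows that
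$$\mathbb E[(\tfrac23-s_b)X^+]=\rho\,\mathbb E[(\tfrac23-s_b)Y^+]\ge0.08\,\xi-\rho.\tag{9}$$

**Two leaked surprises are rare.** On $G$, two decoys can both be surprises only if their intervals $I_t$ coincide. The signs strictly between them, going cyclically from the first to the second, must then sum to $-1$, $0$ or $1$.

Fix two decoys and view the arrival times as points on a circle. The arc between theirs has uniform length $t$. Given $t$, the signed sum has $2N-2$ independent terms, each plus or minus a Bernoulli$(t)$ variable. By (2) and Fourier inversion, its point probabilities are $O((Nt(1-t))^{-1/2})$, which integrates to $O(N^{-1/2})$. Hence
$$\mathbb E[X(X-1);G]\lesssim N^2\rho^2\varepsilon N^{-1/2}\lesssim\xi\,\rho\sqrt N.$$
Let $\ell_0=\lfloor\delta_0n/\sqrt N\rfloor$ for a small absolute constant $\delta_0$. For $\ell\le\ell_0$, we obtain
$$\mathbb E[X;X\ge2]\le\xi\Pr(G^c)+\mathbb E[X(X-1);G]\le0.02\,\xi.\tag{10}$$

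**The attack.** If $X=X^-=1$, attack the exposed heavy decoy. If $X=X^+=1$, attack $b$. If $X=0$ and a light decoy leaked, attack it. Otherwise play a best response, whose conditional loss is nonnegative because the posterior marginals sum to $k$. This gives
$$\mathrm{loss}(\mathsf{UC})\ge\sigma\varepsilon(\eta-\xi)+\mathbb E\big[\sigma(1-\varepsilon)X^-+\tfrac12(\tfrac23-s_b)X^+\,;\,X=1\big].$$
The integrand has absolute value at most $X/2$. Using (9), (10) and $\varepsilon\xi=O(\rho)$, we get
$$\mathrm{loss}(\mathsf{UC})\ge\sigma(\varepsilon\eta+\xi/2)+0.03\,\xi-O(\rho)\qquad(\ell\le\ell_0).\tag{11}$$

Take $k_0$ large, so that $\ell_0\ge1$ and the $O(\rho)$ terms are small compared with $\xi$. Subtracting (8) from (11) gives, for both $\mu=\mathsf{ME}$ and $\mu=Q$,
$$V_\ell(\mu)-V_\ell(\mathsf{UC})\gtrsim\ell\sqrt k/n\qquad(\ell\le\ell_0).\tag{12}$$
The choice $\sigma=1/2$ proves the last sentence of Theorem 1(b).

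For the full range, choose $\sigma=1/n$. When $\ell>\ell_0$, monotonicity and (11) give $\mathrm{loss}(\mathsf{UC})\gtrsim1$, while (8) gives $\mathrm{loss}(\mathsf{ME})\lesssim\ell/n$. This proves Theorem 1(b) for sufficiently small $\delta$.

Finally, apply Lemma 1 to (12) with $\mu=Q$ and $\ell=\ell_0$. It yields $\mathrm{TC}(\mathsf{UC})\gtrsim n/\ell_0\gtrsim\sqrt k$. Lemma 4 gives $\mathrm{TC}(\mathsf{ME})=O(\ln k)$, and the lower bound in Theorem 2 follows. ∎

## 5 Leakage from a Single Target

In the PRIL model of [1], target $i$ alone leaks with probability $p_i$, and nothing leaks with probability $p_0$. The defender's utility is $U(\mu)=p_0V_\emptyset(\mu)+\sum_ip_iV_{\{i\}}(\mu)$. Let $p_{\max}=\max_{i\ge1}p_i$, and let $\mathrm{OPT}$ be the best utility of any mixed strategy.

**Theorem 3.** *Let $x$ be an optimal marginal vector for the game without leakage. Every mixed strategy $\mu$ with marginals $x$ satisfies*
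$$U(\mathsf{UC})\ge U(\mu)-O(\sqrt k\,p_{\max}),\qquad U(\mathsf{ME})\ge U(\mu)-O(p_{\max}).$$
*If $p_i=(1-p_0)/n$ for all $i$, then with $\bar c=\frac1n\sum_ic_i$,*
$$U(\mathsf{UC})\ge\mathrm{OPT}-(1-p_0)\big(\bar c+O(\sqrt k/n)\big),\qquad U(\mathsf{ME})\ge\mathrm{OPT}-(1-p_0)\big(\bar c+O(1/n)\big).$$

Theorem 1(b) with $\ell=1$ shows that the factor $\sqrt k$ in the first inequality is necessary. For comparison, Theorem 2 of [1] guarantees $(\frac{k-2}{k-1}-\frac1e)(\mathrm{OPT}-(1-p_0)\bar c)$ for independent sampling without replacement. Our bounds replace that multiplicative loss by an additive one that vanishes as $n$ grows.

*Proof.* Fix $i\ne j$ and run UniCS. Modulo $1$, the difference $\theta_{\tau_j}-\theta_{\tau_i}$ is $x_i$ plus the marginals of the targets arriving on the cyclic arc from $\tau_i$ to $\tau_j$. This arc has uniform length $t$. Given $t$, it contains each other target independently with probability $t$. Fourier expansion and Lemma 3, with two factors omitted, give
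$$|\mathrm{Cov}(s_i,s_j)|\lesssim\sum_{m\ge1}\frac{|\beta_{im}|}{m^2(1+D_m+|\Psi_m|)}.$$
By (4), $A_m\le\sqrt{B_m}\,(1+D_m+|\Psi_m|)$. Cauchy–Schwarz and (4) then yield
$$\sum_i\max_{j\ne i}|\mathrm{Cov}(s_i,s_j)|\lesssim\sum_m\frac{\sqrt{B_m}}{m^2}\lesssim\sqrt k.$$
For a single leak, $\mathbb E_\mu F_{\{i\}}$ depends only on $x$. Thus (1), (7) and Lemma 4 imply
$$|U(\mathsf{UC})-U(Q)|\lesssim\sqrt k\,p_{\max},\qquad|U(\mathsf{ME})-U(Q)|\lesssim p_{\max}.$$

Conditioning a mixed strategy gives another mixed strategy, whose no-leakage value is at most $U^*$. If $i$ is seen unprotected, the value is also at most $c_i$. So a mixed strategy with marginals $y$ has utility at most
$$W(y)=p_0U^*+\sum_ip_i\big(y_iU^*+(1-y_i)\min\{c_i,U^*\}\big).$$
Since $u_j(x_j)\ge U^*$ for all $j$, we have $U(Q)\ge W(x)$. This proves the first pair of bounds. For uniform leakage, $\sum_iy_i\le k=\sum_ix_i$ gives $W(y)\le W(x)+(1-p_0)\bar c$, which proves the second pair. ∎

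## 6 Conclusions and Discussions

UniCS is always within $O(\sqrt k)$ of the maximum entropy, and it matches MaxEntro up to $o(1)$ in utility against $o(n/\sqrt k)$ uniformly random leaks. Both bounds are tight for large $k$ and $n\ge2k$. The obstruction is a mixture of rarely protected and almost always protected targets: one unexpected status among them reveals information about the offset of the comb.

One gap remains. We determine the order of the worst-case utility difference for one leak and at the threshold. In between, it lies between constant multiples of $\ell\sqrt k/n$ and its square root, and we conjecture that the linear rate is correct. We have also not optimized the constants, so the theorems do not predict the gap on instances as small as those tested in [1].

## Appendix A: Proof of Lemma 3

Write $\Phi(t)=e^{\iota\Psi t}R(t)$, where $R=\prod_l\chi_l$ and $\chi_l(t)=e^{-\iota t\beta_l}(1-t+te^{\iota\beta_l})$. Differentiating gives
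$$\chi_l'(t)=e^{-\iota t\beta_l}\big[(e^{\iota\beta_l}-1-\iota\beta_l)-\iota t\beta_l(e^{\iota\beta_l}-1)\big].$$
Hence $|\chi_l'|\lesssim\beta_l^2$ and $|\chi_l''|\lesssim\beta_l^2$. Omitting at most two factors changes $D$ by $O(1)$, so the product rule and (2) give
$$|R^{(a)}(t)|\lesssim(1+D)^ae^{-t(1-t)D/5},\qquad\int_0^1|R^{(a)}|\lesssim(1+D)^{a-1}\qquad(a=0,1,2).$$
The case $a=0$ is the first claim. For $\Psi\ne0$, one integration by parts gives $|\int_0^1\Phi|\lesssim1/|\Psi|$. Together with the first claim, this proves the second.

For the third claim, put $y=\omega R$, so that $y(1)=0$ and $y(0)=\omega(0)$ is real. Then
$$\int_0^1ye^{\iota\Psi t}\,dt=-\frac{\omega(0)}{\iota\Psi}-\frac1{\iota\Psi}\int_0^1y'e^{\iota\Psi t}\,dt.$$
The first term is purely imaginary. A second integration by parts bounds the absolute value of the real part by
$$\Psi^{-2}\Big(|y'(0)|+|y'(1)|+\int_0^1|y''|\Big).$$
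The function $\omega'$ is Lipschitz and monotone, with $|\omega'|\le\kappa$ and $\int_0^1|\omega''|\le\kappa$. Also $0\le\omega\le\omega(0)$. Expanding $y''=\omega''R+2\omega'R'+\omega R''$ and using the bounds on $R$, the expression in parentheses is $O(\kappa+\omega(0)(1+D))$. ∎
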